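# On the Effective Capacity of Randomly Varying Links in FIFO Packet Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A rate controller that shares links with random capacities must decide how much of each link to hand out. We study this decision for first-in first-out (FIFO) networks with fixed routes and unlimited buffers. When links are work conserving, no statistic of a link's own capacity law guarantees a prescribed queue tail exponent in all networks. In particular, no fixed fraction of the effective service capacity does so.

Our main result gives a guarantee that does hold. Suppose that all utilisations are below one, and that the joint exponential moments of the sources and capacities are dominated by those of independent Poisson processes with jumps of size $1/\kappa$. Then on every topology, cyclic or not, a link with utilisation $\rho$ has tail exponent at least $\kappa\log(1/\rho)$. Product-form networks attain this exponent. The prefactor depends on the network and is not explicit.

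As a consequence, independent links with i.i.d. slot capacities can safely allocate any fraction below $1/e$ of their effective service capacities to constant-rate sessions, provided that each link also caps its own service rate.

## 1 Introduction

Consider elastic sessions that share links whose capacities fluctuate with the higher priority traffic. Abraham and Kumar [1] treat this situation in two stages. Each link summarises its capacity process by a number $\hat C_l$, and a stochastic approximation algorithm steers the session rates to the max-min fair allocation for these numbers. The purpose of $\hat C_l$ is to keep the queues short. They propose either a fraction of the mean capacity, for which the right fraction is left open, or the *effective service capacity* (ESC) of [2].

The ESC is calculated for one queue with a constant input. Inside a network, a queue is fed by other queues, which hold traffic back and release it in bursts. One would like a choice of $\hat C_l$ with the following properties.

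- It yields a prescribed exponential decay rate for the actual queue lengths.
- It is valid for all routes, since the links do not know them.
- It needs only one FIFO queue per link, with no per-session scheduling or shaping.

The necessary tail bounds have been available only for special networks. Poisson sources and exponential servers give Kelly's product form [14]. Large deviations results cover intrees [8], certain acyclic networks [4], networks satisfying decoupling conditions [11], and single-class networks [15]. Harchol-Balter and Wolfe [13] compared constant service times with the product form under Markovian routing, and showed that their comparison does not extend to general routes.

Less is known for fixed routes that form cycles. The deterministic bound of Charny and Le Boudec [9] needs utilisation below $1/(H-1)$ for routes of $H$ hops, and leaky bucket sources can destabilise FIFO at arbitrarily low load [3]. Bramson [5] proved fluid stability, for constant arrival rates, with an entropy function. Fluid stability gives polynomial moments [10], but for general policies it does not imply exponential tails [12]. Heavy traffic theory [6, 17, 18] leads to reflected Brownian motions, whose tails are not explicit in general. We know of no earlier explicit tail exponent that holds for all FIFO topologies at all loads outside the product-form case.

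We proceed in three steps. We first show that no link-by-link statistic works for work conserving links (Theorem 3.1). We then prove that the product-form exponent is a lower bound in every FIFO network whose sources and capacities are no more variable than Poisson processes (Theorem 4.1). This is the main contribution, and it identifies a safe fraction of the mean. Finally, for i.i.d. slot capacities, we show that a rate cap restores a purely local rule (Theorem 4.2).

Section 2 reviews the ESC, and Section 3 gives the negative result. Section 4 states the positive results, which are proved in Section 5. Section 6 has some final remarks. Two lemmas are proved in the Appendix.

### 1.1 The Queueing Model and Notation

We use the following symbols.

- $\mathcal S$, $\mathcal L$: the finite sets of sessions and links; $\mathcal I=\mathcal S\cup\mathcal L$.
- $\mathcal L_s$: the route of session $s$, an ordered list of distinct links.
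- $\mathcal S_l$: the nonempty set of sessions through link $l$.
- $Z_s(t)$, $Z_l(t)$: the traffic emitted by source $s$, and the service offered by link $l$, up to time $t$.
- $m_i$: the nominal rate of $Z_i$, written $r_s$ for a session and $c_l$ for a link.
- $f_l=\sum_{s\in\mathcal S_l}r_s$, $\ \rho_l=f_l/c_l$, $\ w_l=\log(1/\rho_l)$, $\ w=\min_l w_l$.
- $A_{sl}$, $D_{sl}$: the cumulative arrivals and departures of session $s$ at link $l$.
- $Q_{sl}=A_{sl}-D_{sl}\ge0$: its backlog. Sums over $s\in\mathcal S_l$ are written $A_l,D_l,Q_l$.

All cumulative processes are nondecreasing and right continuous. For constants $\tau,b\ge0$ they obey three rules.

**(N1) Routing.** If $l$ is the first link of $s$, then $A_{sl}=Z_s$. If $l$ immediately follows $j$, then $D_{sj}(t-\tau)-b\le A_{sl}(t)\le D_{sj}(t)$.

**(N2) Work conservation.** The unused service $Y_l=Z_l-D_l$ is nondecreasing. It is constant on any closed interval on which $Q_l>0$.

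**(N3) FIFO.** For all $u,t$, the vectors $(A_{sl}(u))_{s\in\mathcal S_l}$ and $(D_{sl}(t))_{s\in\mathcal S_l}$ are comparable in the componentwise order.

These rules cover fluid, slotted and store-and-forward networks, with propagation delays up to $\tau$ and packet lengths up to $b$. Ties may be broken arbitrarily.

The network starts empty, with all processes zero at time $0$. For $t<0$ we put $Z_i(t)=m_it$ and $A_{sl}(t)=D_{sl}(t)=r_st$. This preserves the rules when $f_l\le c_l$.

## 2 Effective Service Capacity: A Short Review

**Definition 2.1** The *tail exponent* of link $l$ is
$$\liminf_{x\to\infty}\ -\frac1x\log\ \limsup_{t\to\infty}P(Q_l(t)>x).$$

For a target exponent $\theta>0$, the ESC of link $l$ is
$$E_l(\theta)=-\lim_{t\to\infty}\frac1{\theta t}\log \mathbb E\,e^{-\theta Z_l(t)} .$$
An isolated slotted link with i.i.d. capacities, fed at a constant rate of at most $E_l(\theta)$, satisfies $P(Q_l>x)\le e^{-\theta x}$. The attraction of the ESC is that each link can compute it alone.

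**Definition 2.2** A *local statistic* assigns to each capacity law a number strictly between zero and its mean rate.

Examples are $\alpha c_l$ and $\alpha E_l(\theta)$ with $0<\alpha<1$.

## 3 Why a Local Statistic Is Not Enough

**Theorem 3.1** *For every local statistic and every $\epsilon>0$, there is an acyclic network with two sessions and independent bounded link capacities with the following property. When the sources send at the constant max-min fair rates for that statistic, some link of constant capacity has tail exponent at most $\epsilon$.*

In the construction, a burst of one session acts as a moving roadblock, and the other session piles up behind it.

**Proof:** Take $\tau=b=0$. Let $\hat c$ be the smaller of the statistics of the constant capacities $1$ and $1/2$, and put $\nu=4/\hat c$. A *gate* is a link whose rate in each frame of length $\Delta$ is $0$ or $2\nu$, according to independent fair coins.

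Session 1 follows the route $g_1,p_1,\dots,g_N,p_N,*$ and session 2 follows $p_1,\dots,p_N,*$. The $g_i$ are gates, the $p_i$ have capacity $1$, and $*$ has capacity $1/2$. The fair rates do not depend on $N$, and satisfy $r_1>0$ and $r_2\ge\hat c/2$. Choose $N\ge1/r_1$, and set
$$t_0=0,\qquad t_1=1/r_1,\qquad t_{i+1}=t_i+1+1/\nu .$$

*Part 1: a deterministic trajectory.* Start empty. Let $g_i$ be shut during $[t_{i-1},t_i]$ and have rate $\nu$ otherwise. We claim that at time $t_i$ the gate $g_i$ has sent nothing and holds at least one unit. This is clear for $i=1$.

Suppose it holds for $i$. Until $t_i$, link $p_i$ receives only session 2, at rate at most $1$, so it is empty at $t_i$. In the next $1/\nu$ time units it receives one unit of session 1, at rate $\nu>1$, and at most $1/\nu$ units of session 2. By (N2) and (N3), all of this has left by $t_{i+1}$. The claim follows for $i+1$.

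The same argument shows that $p_i$ sends at most $1/\nu$ units of session 2 during $[t_i,t_{i+1}]$. By induction,
$$D_{2,p_i}(t_{i+1})\le r_2t_1+i/\nu .$$
At time $t_{N+1}$, the links before $*$ therefore hold at least $N(r_2-1/\nu)\ge N\hat c/4$ units.

From then on, all these links have capacity at least $1$. While any is nonempty, the last nonempty one sends at rate at least $1$, and the empty links after it pass this flow on. Hence $p_N$ sends at rate $1$ until $T=t_{N+1}+N\hat c/4$, and
$$Q_*(T)\ge N\hat c/8 .$$
The total shut time of the gates is $t_N\le3N$.

*Part 2: its probability.* Fix a frame boundary $u$ and a large $n$. Consider three independent events:

1. The total backlog at time $u$ is at most $\sqrt n$.
2. For each $i$, gate $g_i$ is off in every frame that meets $(u+nt_{i-1},u+nt_i)$.
3. At each gate, the partial sums of the service in the other frames of $[u,u+nT]$ stay within $n^{2/3}$ of their means.

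The first has probability at least $1/2$, uniformly in $u$, by Theorem 4.1 below. The third has probability at least $1/2$ by Kolmogorov's inequality. The second has probability at least $2^{-3Nn/\Delta-2N}$.

On their intersection, divide time and traffic by $n$. The rescaled processes are uniformly Lipschitz, and every limit point is a trajectory of the kind treated in Part 1. Thus $Q_*(u+nT)>nN\hat c/12$ for all large $n$, uniformly in $u$. The tail exponent is at most $36\log2/(\hat c\Delta)$, and $\Delta$ is arbitrary. □

Any general guarantee must therefore take account of the variability of other links, however lightly those links are loaded.

## 4 A Tail Bound for Every FIFO Network

### 4.1 The Key Assumption

**Assumption 4.1** ($\kappa$-sub-Poisson inputs) *The process $Z$ is adapted to a filtration $(\mathcal F_t)$. There are $\kappa>0$ and a finite nondecreasing function $\Gamma\ge1$ such that, for $0\le u\le t$ and $\lambda\in\mathbb R^{\mathcal I}$,*
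$$\mathbb E\left[e^{\kappa\lambda\cdot(Z(t)-Z(u))}\mid\mathcal F_u\right]\le\Gamma(\|\lambda\|_\infty)\exp\Big(\kappa(t-u)\sum_i m_i(e^{\lambda_i}-1)\Big).\tag{1}$$

By Jensen's inequality, (1) persists when $\kappa$ is decreased. It extends to negative times because $\lambda\le e^\lambda-1$. For independent components it can be checked one component at a time.

- A process within a constant of a straight line satisfies it for every $\kappa$.
- A Poisson process with jumps of size $h$ satisfies it with $\kappa=1/h$.
- A slotted process with increments in $[0,h]$ and a constant conditional mean satisfies it with $\kappa=1/h$. Indeed, $e^{\lambda x/h}\le1+(x/h)(e^\lambda-1)$ on $[0,h]$, and incomplete slots are absorbed in $\Gamma$.

The last case includes the gates of Section 3 and capacities with the bounded martingale difference noise used in [1].

### 4.2 The Main Theorem

**Theorem 4.1** *Fix the routes, $\tau,b,\kappa,\Gamma$, a number $R>1$, and $0<\gamma<\kappa$. There is a constant $K$, depending only on these data, with the following property. If Assumption 4.1 holds, all $m_i\in[1/R,R]$, and all $\rho_l<1$, then*
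$$P\Big(\sum_l\min(w_l,Rw)\,Q_l(t)>y\Big)\le Ke^{-\gamma y}\qquad\text{for all }t,y\ge0 .$$

There are two useful ways to read this. For a fixed network, take $R$ large. Then
$$P\Big(\sum_l Q_l(t)\log\frac1{\rho_l}>y\Big)\le Ke^{-\gamma y},\tag{2}$$
so **link $l$ has tail exponent at least $\kappa\log(1/\rho_l)$, whatever the routes**. Alternatively, with $\rho=\max_l\rho_l$,
$$P\Big(\sum_lQ_l(t)>x\Big)\le K\rho^{\gamma x},$$
and here $K$ stays bounded as $\rho\uparrow1$.

For example, independent Poisson sources of unit packets on constant-rate links give $P(Q_l>x)\le\rho_l^{\,x-o(x)}$ on every topology.

**The exponent is sharp.** With independent Poisson sources and capacities, all with unit jumps, we have $\kappa=1$. For $\tau=b=0$, the product form [14] gives $P(Q_l\ge k)=\rho_l^k$ in steady state. So $\gamma>\kappa$ is impossible, on every topology and at every load.

Constant-rate sources do not improve the worst case. Send a fluid source of rate $r$ through two unit-jump Poisson links of rates $r+\epsilon<c$, with $\epsilon<r$. Put $T=x/(c-r)$ and
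$$\phi(z,m)=z\log(z/m)-z+m .$$
Suppose the first link offers an average rate of at most $r-\epsilon$ for a time $cT/\epsilon$. It then holds at least $cT$ units. Suppose that in the next $T$ time units it offers at least $cT$, while the second link offers at most $rT$. The second queue then reaches $x$. By Cramér's theorem, these three independent events bound its tail exponent by
$$\frac{c\,\phi(r-\epsilon,r+\epsilon)/\epsilon+\phi(c,r+\epsilon)+\phi(r,c)}{c-r},$$
which tends to $\log(c/r)$ as $\epsilon\to0$.

### 4.3 Choosing the Link Statistic

Call the sources *convergent* if $|Z_s(t)-\int_0^tr_s(u)\,du|\le b$, where the rates $r_s(u)\ge0$ are bounded and converge almost surely to constants $r_s>0$. The rates may depend on the capacities in any way. Convergence to the max-min fair rates is the conclusion of [1, Theorem 4.1], under the assumptions made there.

**Corollary 4.1** *Suppose that the capacities satisfy Assumption 4.1, the sources are convergent, and all $\rho_l<1$. Then, for each $\gamma<\kappa$, (2) holds with $\limsup_{t\to\infty}$ on the left. In particular, if the limiting rates are feasible for*
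$$\hat C_l=\alpha e^{-\theta/\kappa}c_l,\qquad 0<\alpha<1,$$
*then $\limsup_tP(\sum_lQ_l(t)>x)\le Ke^{-\theta x}$.*

This rule needs one number, $\kappa$, that is valid throughout the network. A link can enforce a given $\kappa$ by declining some of its capacity.

**Lemma 4.1** *Let a link have i.i.d. nonnegative capacities in unit slots, not almost surely zero, and let $0<\bar c<E_l(\kappa)$. Group the slots into frames of length $k$, and stop service in a frame once $\bar ck$ units have been offered. For all large $k$, the capped process satisfies Assumption 4.1 with its mean as nominal rate. This mean tends to $\bar c$ as $k\to\infty$.*

**Proof:** See the Appendix.

**Theorem 4.2** *Let the links be independent, with i.i.d. slot capacities as in Lemma 4.1. Fix $\theta>0$ and $0<\alpha<1$. Each link can choose a cap and a frame length, using only $\theta$, $\alpha$ and its own law, so that the following holds in every network. If the sources are convergent and their limits are feasible for*
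$$\hat C_l=\frac{\alpha}{e}\,E_l(\theta),$$
*then $\limsup_tP(\sum_lQ_l(t)>x)\le Ke^{-\theta x}$, where $K$ depends on the network.*

The proof of Theorem 4.1 has two parts.

1. A deterministic part shows that a weighted backlog $y$ can be built only by inputs whose relative entropy, with respect to the nominal rates, is at least nearly $y$.
2. A probabilistic part shows that such inputs have probability at most about $e^{-\kappa y}$.

The Lyapunov function is Bramson's [5], written in terms of queue position as in [7]. Our observation is that, when the inputs deviate from their nominal rates, it grows no faster than the Poisson large deviations cost. The general idea of deriving overflow exponents from Lyapunov functions appears in [16]. The treatment of loads near one adapts state space collapse [6, 17].

## 5 The Entropy Needed to Build a Backlog

For a nondecreasing, locally absolutely continuous $Z$ on an interval $I$, define the *cost*
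$$J_I(Z)=\sum_{i\in\mathcal I}\int_I\phi(\dot Z_i,m_i)\,dt .$$
Set $J_I=\infty$ for other paths. We use the standard facts
$$\phi(z,m)=\sup_\lambda\{\lambda z-m(e^\lambda-1)\},\qquad |z-m|\le2\sqrt{m\phi(z,m)}+\phi(z,m),\tag{3}$$
and the lower semicontinuity of $J_I$ under locally uniform convergence. The inequality in (3) follows from $\phi(z,m)\ge(\sqrt z-\sqrt m)^2$.

### 5.1 Fluid Trajectories

**Lemma 5.1** *Let $f_l\le c_l$ for all $l$. Consider a locally absolutely continuous solution of (N1)–(N3) on $(-\infty,0]$, with $\tau=b=0$, bounded queues and finite cost $J$. Then*
$$\sum_lw_lQ_l(0)\le J .$$
*If $J=0$, then also $Q_{sl}(0)=r_sQ_l(0)/c_l$ for all $s,l$.*

**Proof:** Write $a$ and $d$ for the derivatives of $A$ and $D$. Let $e_s$ be the departure rate of $s$ from its last link.

*Part 1: an identity.* Since $J<\infty$, we have $A_l(t)\to-\infty$ as $t\to-\infty$. Define nondecreasing 1-Lipschitz functions $\Pi_{sl}$ on $(-\infty,A_l(0)]$ by $A_{sl}=\Pi_{sl}(A_l)$. Comparable vectors with equal sums are equal, so (N3) gives $D_{sl}=\Pi_{sl}(D_l)$. Put $\pi_{sl}=\Pi_{sl}'$. Almost everywhere,
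$$\sum_s\pi_{sl}=1,\qquad a_{sl}=\pi_{sl}(A_l)\,a_l,\qquad d_{sl}=\pi_{sl}(D_l)\,d_l .$$
Define
$$V(t)=\sum_l\int_{D_l(t)}^{A_l(t)}\sum_{s\in\mathcal S_l}\pi_{sl}(v)\log\frac{c_l\pi_{sl}(v)}{r_s}\,dv .$$
The integrand for link $l$ is bounded. By the log-sum inequality it is at least $w_l\ge0$, and it vanishes only if $\pi_{sl}=r_s/c_l$ for all $s$. Both conclusions therefore follow from $V(0)\le J$.

The upper limit of the integral for link $l$ contributes to $\dot V$ the amount
$$\sum_sa_{sl}\log\frac{a_{sl}}{r_s}-a_l\log\frac{a_l}{c_l}=\sum_s\phi(a_{sl},r_s)-\phi(a_l,c_l)+c_l-f_l .$$
The lower limit contributes the negative of this, with $d$ in place of $a$. The session terms telescope along each route. Almost everywhere, $a_l=d_l$ where $Q_l=0$, and $d_l=\dot Z_l$ where $Q_l>0$. Hence
$$\dot V=\sum_s\big[\phi(\dot Z_s,r_s)-\phi(e_s,r_s)\big]+\sum_{l:\,Q_l>0}\big[\phi(\dot Z_l,c_l)-\phi(a_l,c_l)\big].\tag{4}$$
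In particular $V(0)\le V(t)+J$ for all $t\le0$. It remains to show that $\inf_tV(t)=0$.

*Part 2: $V$ is sometimes small.* Since $V$ is bounded, the subtracted terms in (4) are integrable on $(-\infty,0]$. By (3) and the Cauchy–Schwarz inequality, each of
$$|e_s-r_s|,\qquad |\dot Z_l-c_l|,\qquad 1_{\{Q_l>0\}}|a_l-c_l|$$
has integral $O(\sqrt T)$ over $[-T,0]$ as $T\to\infty$.

Consider the bounded function
$$H_{sl}(t)=\int_{D_l(t)}^{A_l(t)}|\pi_{sl}(v)-r_s/c_l|\,dv .$$
Its derivative is $|a_{sl}-r_sa_l/c_l|-|d_{sl}-r_sd_l/c_l|$. We have $r_s\le c_l$, and $a_{sl}=d_{sl}$ almost everywhere on $\{Q_l=0\}$. Therefore
$$|a_{sl}-r_s|\le|d_{sl}-r_s|+\dot H_{sl}+1_{\{Q_l>0\}}\big(|a_l-c_l|+|\dot Z_l-c_l|\big).$$
Induction backwards along each route gives $\int_{-T}^0|d_{sl}-r_s|=O(\sqrt T)$ for all $s,l$.

By (3), there is a $T_1$ such that each link offers more than $\sup Q_l$ in every interval of length $T_1$. The traffic present at time $t\le-T_1$ thus leaves by $t+T_1$, and the link is busy until it has left. Consequently
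$$H_{sl}(t)\le\int_t^{t+T_1}\big(|d_{sl}-r_s|+|\dot Z_l-c_l|\big).$$
Averaging over disjoint intervals of length $T_1$ shows that $\inf_t\sum_{s,l}H_{sl}(t)=0$. Finally, $\log z\le z-1$ gives $V\le\sum_{s,l}(c_l/r_s)H_{sl}$. □

### 5.2 Actual Trajectories, Uniformly in the Load

Put
$$U=\sum_l\min(w_l/w,R)\,Q_l .$$
Note that $Q_l\le U$ and $0<w\le2\log R$.

**Lemma 5.2** *Fix the routes, $\tau,b,R$ and $0<\delta<1$. There is an integer $n$ such that the following holds for all nominal rates allowed in Theorem 4.1 and every solution of (N1)–(N3). Suppose that*
$$x\ge n,\qquad U(t)>x,\qquad U\le2x\ \text{ on } I=[t-nx/w,\,t].$$
*Then every $\bar Z$ with $\sup_I\|Z-\bar Z\|_\infty\le x/n$ has $J_I(\bar Z)>(1-\delta)wx$.*

**Proof:** Suppose there is a counterexample for every $n$. Shift time so that $t=0$, and denote its level by $x_n$ and its cost by $J_n\le(1-\delta)w^nx_n$. Pass to a subsequence along which the nominal rates converge, one fixed link attains $w^n$, and all ratios $w_l^n/w_j^n$ converge in $[0,\infty]$. In this proof, rates and weights without a superscript denote the limits.

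Call times $t_n\le0$ *admissible* if $t_n=O(x_n/w^n)$. Call a quantity *negligible* if it is $o(x_n)$ along every admissible sequence.

By (3), for any $\lambda>0$, the increment of $\bar Z_i$ over a time $h$ is at most
$$(J_n+hRe^\lambda)/\lambda .\tag{5}$$
The increments of $D_{sl}$ are bounded by those of $Z_l$. Taking $h=\tau$ and $\lambda$ large, we see from (N1) that the traffic in transit between links is negligible.

*Part 1: the time scale $x_n$.* Let $t_n$ be admissible. Subtract $Z_s(t_n)$ from all cumulative processes of session $s$, and $Z_l(t_n)$ from $Z_l$. Evaluate at $t_n+x_nt$ and divide by $x_n$. The rescaled intervals exhaust $(-\infty,0]$.

By (5), the rescaled $\bar Z$ are equicontinuous. So along a subsequence all rescaled processes converge locally uniformly. Rules (N1)–(N3) pass to the limit, with $\tau=b=0$. The limit has bounded queues and cost at most $(1-\delta)w$. It is locally absolutely continuous, because its increments are dominated by those of $Z$. Thus Lemma 5.1 applies.

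If $w>0$, take $t_n=0$. The limit satisfies
$$w\le\sum_lw_lQ_l(0)\le(1-\delta)w,$$
a contradiction. Hence $w=0$, and every such limit has zero cost. Lemma 5.1 now shows that
$$Q_{sl}-r_sQ_l/c_l\ \text{ is negligible, and } Q_l\text{ is negligible if }w_l>0 .\tag{6}$$

*Part 2: slower time scales.* Fix a link $k$ with $\epsilon_n:=w_k^n\to0$. Let
$$\beta_l=\lim_n w_l^n/\epsilon_n,\qquad \mathcal B=\{l:\beta_l<\infty\},\qquad J_*=(1-\delta)\lim_n w^n/\epsilon_n .$$
We claim that, if $Q_l$ is negligible for all $l\notin\mathcal B$, then for admissible $t_n$,
$$\limsup_n\sum_{l\in\mathcal B}\beta_lQ_l(t_n)/x_n\le J_* .\tag{7}$$
We work along a subsequence that attains the upper limit.

With $u=t_n+x_nt/\epsilon_n$ and $l\in\mathcal B$, set
$$\xi_i^n(t)=\frac{\bar Z_i(u)-\bar Z_i(t_n)-m_i^n(u-t_n)}{x_n},\quad z_l^n(t)=\frac{Q_l(u)}{c_lx_n},\quad y_l^n(t)=\frac{Y_l(u)-Y_l(t_n)}{x_n}.$$
For compactly supported step functions $g_i$, use (3) with $\lambda=\epsilon_ng_i$ to get
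$$\sum_i\int g_i\,d\xi_i^n\le\frac{J_n}{\epsilon_nx_n}+\sum_i\int m_i^n\,\frac{e^{\epsilon_ng_i}-1-\epsilon_ng_i}{\epsilon_n^2}\,dt .$$
Large positive and negative multiples of indicators show that the $\xi^n$ are equicontinuous. Passing to a subsequential limit $\xi$ and optimising over $g$, we find that $\xi$ is locally absolutely continuous and
$$\sum_i\int_{-\infty}^0\frac{\dot\xi_i^2}{2m_i}\,dt\le J_* .\tag{8}$$

Apart from traffic in transit, $Z_s-D_{sl}$ is the backlog of $s$ at the links up to and including $l$. Sum this over $s\in\mathcal S_l$, and use (6) and the hypothesis of the claim. Locally uniformly in $t$,
$$M\big(z^n(t)-z^n(0)\big)=\zeta(t)-(c_l\beta_l)_{l\in\mathcal B}\;t+y^n(t)+o(1).\tag{9}$$
Here $\zeta_l=\sum_{s\in\mathcal S_l}\xi_s-\xi_l$, and $M_{lj}$, for $l,j\in\mathcal B$, is the total rate of the sessions through both links that visit $j$ no later than $l$. Since $f_l=c_l$ on $\mathcal B$,
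$$v^{\mathsf T}Mv=\frac12\sum_{l\in\mathcal B}c_lv_l^2+\frac12\sum_sr_s\Big(\sum_{l\in\mathcal L_s\cap\mathcal B}v_l\Big)^2 .\tag{10}$$
In particular $M$ is invertible.

To take a limit in (9), we change time. Let $\chi_n(\sigma)$, for $\sigma\le0$, be the generalised inverse of $t\mapsto t+\sum_ly_l^n(t)$. It is 1-Lipschitz, with $\chi_n(0)=0$. The jumps of $y_l^n$ are at most $2/n$, so
$$\chi_n(\sigma)+\sum_ly_l^n(\chi_n(\sigma))=\sigma+o(1).$$
All summands are nondecreasing. Along a subsequence they therefore converge locally uniformly to Lipschitz functions $\chi,y_l$ with $\chi'+\sum_ly_l'=1$. By (9), $z^n\circ\chi_n$ converges to a bounded, locally absolutely continuous $z\ge0$.

By (N2), $y_l$ is locally constant where $z_l>0$. Hence $z_l'y_l'=0$ almost everywhere. At almost every point where $\chi'=0$ we would have $Mz'=y'$. Then (10) forces $z'=y'=0$, which is impossible. So $\chi'>0$ almost everywhere. Moreover $\chi$ is unbounded below, since otherwise (9) would bound $y$ too. Thus $\chi$ has a locally absolutely continuous inverse, and we may return to the variable $t\in(-\infty,0]$.

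Differentiate the limit of (9) and multiply by $\dot z$. With $v_s=\sum_{l\in\mathcal L_s\cap\mathcal B}\dot z_l$, we obtain
$$\begin{aligned}\frac d{dt}\sum_{l\in\mathcal B}c_l\beta_lz_l&=\dot z\cdot\dot\zeta-\dot z^{\mathsf T}M\dot z\\&=\sum_s\Big(v_s\dot\xi_s-\frac{r_sv_s^2}2\Big)+\sum_{l\in\mathcal B}\Big(-\dot z_l\dot\xi_l-\frac{c_l\dot z_l^2}2\Big)\le\sum_i\frac{\dot\xi_i^2}{2m_i}.\end{aligned}\tag{11}$$
Since $z$ is bounded and $\dot\zeta\in L^2$, the first line and (10) give $\dot z\in L^2(-\infty,0]$.

Suppose $\beta_l>0$. If $z_l>0$ on an interval of length $T$, then $y_l$ is constant there, and (9) gives $c_l\beta_lT\le O(1)+O(\sqrt T)$. So $z_l$ has a zero in every interval of some fixed length. As $\dot z\in L^2$, it follows that $z_l(t)\to0$ as $t\to-\infty$. Integrating (11) and using (8) proves (7).

*Part 3: induction over the scales.* Group the links by the order of magnitude of $w_l^n$, and take the groups in decreasing order. Links with $w_l>0$ have negligible queues, by (6). For each further group except the last, $J_*=0$, so (7) makes its queues negligible. For the last group take $\epsilon_n=w^n$ and $t_n=0$. Then (7) gives $\limsup_n U(0)/x_n\le1-\delta$, which contradicts $U(0)>x_n$. □

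### 5.3 Proving the Theorems

**Lemma 5.3** *Under the hypotheses of Theorem 4.1, fix an integer $n\ge1$ and $0<\delta<1/4$. For all $t\ge0$ and $x>0$ there is an event $\mathcal G_x$ with*
$$P(\mathcal G_x^c)\le K_0\,e^{-(1-4\delta)\kappa wx}$$
*on which the following holds. On $I=[t-2nx/w,t]$, some $\bar Z$ satisfies $\|Z-\bar Z\|_\infty\le x/n$ and $J_I(\bar Z)\le(1-2\delta)wx$. The constant $K_0$ depends only on $n,\delta,R,\Gamma$ and $|\mathcal I|$.*

**Proof:** See the Appendix.

**Proof of Theorem 4.1:** Choose $\delta$ with $(1-4\delta)\kappa=\gamma$, and take $n$ from Lemma 5.2. By enlarging $K$, we may assume $y\ge\max(1,2n\log R)$. Then $x=y/w\ge n$, and the event in question is $\{U(t)>x\}$.

Put $x_j=2^jx$. Each sample path of $U$ is bounded on $(-\infty,t]$. So if $U(t)>x$, there is a largest $j\ge0$ for which $U(t')>x_j$ at some $t'\in[t-nx_j/w,t]$. By maximality, $U\le2x_j$ on $[t-2nx_j/w,t]$. Lemma 5.2, applied at $t'$, shows that $\mathcal G_{x_j}$ fails. Hence
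$$P(U(t)>x)\le K_0\sum_{j\ge0}e^{-\gamma2^jy}\le Ke^{-\gamma y}.\qquad\square$$

**Proof of Corollary 4.1:** Take $R$ large, and repeat the last proof with Lemma 5.3 applied to the capacities only. For the sources use $\bar Z_s(t)=\int_0^tr_s(u)\,du$, with $r_s(u)=r_s$ for $u<0$. This is within $x/n$ of $Z_s$ once $x\ge nb$.

The function $g(u)=\sum_s\phi(r_s(u),r_s)$ is bounded, vanishes for $u<0$, and tends to zero almost surely. Therefore
$$\sup_{T>0}\frac1T\int_{t-T}^tg\ \le\ \sup_{u\ge t/2}g(u)+\frac2t\int_0^tg\ \longrightarrow\ 0 .$$
With probability tending to one as $t\to\infty$, the sources thus add at most $\delta wx_j$ to the cost, for all $j$ at once. The total is at most $(1-\delta)wx_j$, and the same argument applies.

For the last assertion, note that $w\ge\theta/\kappa+\log(1/\alpha)$, so $\gamma w\ge\theta$ for some $\gamma<\kappa$. □

**Proof of Theorem 4.2:** Apply Lemma 4.1 with $\kappa=\theta$ and $\bar c=\sqrt\alpha\,E_l(\theta)$. Take the frames long enough that the capped mean rate $c_l$ exceeds $\alpha E_l(\theta)$. By independence, the capped capacities jointly satisfy Assumption 4.1. Feasibility gives $w_l>1$ at every link, and Corollary 4.1 completes the proof. □

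## 6 Final Remarks

Of the two statistics proposed in [1], the fraction of the mean carries a guarantee for all FIFO networks with $\kappa$-sub-Poisson capacities. Any fraction below $e^{-\theta/\kappa}$ yields the exponent $\theta$. The ESC becomes safe, for independent links with i.i.d. slots, after capping and a reduction by a factor just above $e$. Theorem 3.1 shows that without the cap no reduction factor suffices.

The results have three limitations.

1. The constant $K$ comes from a compactness argument. We determine the worst-case decay rate, but not the buffer size at which it takes effect.
2. The exponent in Theorem 4.1 is sharp. We have not shown that $1/e$ is the best fraction in Theorem 4.2.
3. Corollary 4.1 assumes that the rates converge. It does not establish convergence when control packets wait in the data queues.

## Appendix

**Proof of Lemma 4.1:** Choose the unit of traffic so that $\kappa=1$, and write $E=E_l(1)$. Let $\Sigma$ be the uncapped capacity of a frame, and put
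$$W=\min(\bar ck,\Sigma),\qquad F=\bar ck-W,\qquad \mu=\mathbb EW .$$
Since $\mathbb Ee^{-\Sigma}=e^{-Ek}$, Markov's inequality gives $P(F>z)\le\epsilon e^{-z}$ for $z\ge0$, where $\epsilon=e^{-(E-\bar c)k}$. Thus $\bar ck-\epsilon\le\mu\le\bar ck$.

The frames are independent, and incomplete frames contribute bounded amounts. So it suffices to show, for large $k$, that
$$\log\mathbb Ee^{\lambda W}\le\mu(e^\lambda-1)\qquad\text{for all real }\lambda .\tag{12}$$

If $\lambda\ge-1/2$, then
$$\log\mathbb Ee^{\lambda W}-\lambda\mu\le\mathbb E[e^{-\lambda F}-1+\lambda F]\le\frac{\lambda^2}2\,\mathbb E[F^2e^{F/2}]=O(\epsilon)\lambda^2 .$$
In this range $e^\lambda-1-\lambda\ge\lambda^2/4$, so (12) holds for large $k$.

If $\lambda=-u\le-1/2$, then
$$\mathbb Ee^{-uW}\le e^{-u\bar ck}+e^{-\min(u,1)Ek}\le2e^{-k\min(u\bar c,E)} .$$
Also $\min(u\bar c,E)-\bar c(1-e^{-u})\ge\min(\bar c/10,\,E-\bar c)>0$. Since $\mu\le\bar ck$, (12) again holds for large $k$, uniformly in $u$. □

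**Proof of Lemma 5.3:** Fix an integer $q\ge16n^2R^{8n+1}$. Divide $I$ into $2nq$ cells of length $v=x/(qw)$, and let $\bar Z$ interpolate $Z$ linearly between their endpoints. On a cell $[u,u+v]$ put
$$\xi_i(u')=Z_i(u')-Z_i(u)-m_i(u'-u).$$
Let $\mathcal G_x$ be the event that

(i) $|\xi_i|\le x/(2n)$ throughout every cell, for every $i$; and

(ii) $J_I(\bar Z)\le(1-2\delta)wx$.

Condition (i) implies $\|Z-\bar Z\|_\infty\le x/n$.

*Failure of (i).* Write $\psi(\lambda)=e^\lambda-1-\lambda\le\lambda^2e^{|\lambda|}/2$. Jensen's inequality and (1) give
$$\mathbb E\big[e^{\kappa\lambda\xi_i(u+v)}\mid\mathcal F_{u'}\big]\ge\frac{e^{\kappa\lambda\xi_i(u')}}{\Gamma(|\lambda|)\,e^{\kappa vm_i\psi(-\lambda)}} .$$
The left side is a martingale in $u'$. Doob's inequality, right continuity and (1) yield
$$P\Big(\sup_{u'}\lambda\xi_i(u')>\frac{|\lambda|x}{2n}\Big)\le\Gamma(|\lambda|)^2\exp\Big(\kappa vR\lambda^2e^{|\lambda|}-\frac{\kappa|\lambda|x}{2n}\Big).$$
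Take $\lambda=\pm4nw$ and recall that $w\le2\log R$. By the choice of $q$, the right side is at most $\Gamma(8n\log R)^2e^{-\kappa wx}$. Now sum over cells, components and signs.

*Failure of (ii) when (i) holds.* The slope $z$ of $\bar Z_i$ in a cell satisfies $z\ge0$ and $|z-m_i|\le qw$. Set
$$\lambda=\log\big(\delta+(1-\delta)z/m_i\big).$$
Then $|\lambda|\le qRw/\delta$, and concavity of the logarithm gives
$$\lambda z-m_i(e^\lambda-1)\ge(1-\delta)\,\phi(z,m_i).$$
Round $\lambda$ to a multiple of $\epsilon w$, where $0<\epsilon\le1$. The left side changes by at most $K_1\epsilon w^2$, with $K_1$ depending only on $q,R,\delta$. Choose $\epsilon$ so that $2n|\mathcal I|K_1\epsilon\le\delta$.

Multiply by $v$ and sum over cells and components. Writing $\Delta Z_i$ for the increment over a cell, the rounded array of values $\lambda$ satisfies
$$\sum_{\text{cells},\,i}\big(\lambda\,\Delta Z_i-vm_i(e^\lambda-1)\big)\ge\big((1-\delta)(1-2\delta)-\delta\big)wx\ge(1-4\delta)wx .$$
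The number of possible arrays and the size of their entries are bounded independently of $w$, $x$ and $t$. For each fixed array, Markov's inequality and $2nq$ successive applications of (1) bound the probability of this event by a constant times $e^{-(1-4\delta)\kappa wx}$. A union bound completes the proof. □
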